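# The Price of Staying on a Good Channel in Opportunistic Spectrum Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user transmits on one of $m$ independent bursty Gilbert–Elliott channels per slot and observes only that channel. Tekin and Liu learn a policy within a factor of about 2 of the optimal throughput, assuming that every good-to-bad transition probability is at least $\delta$. Their policy never leaves a channel that has just been found good. We determine how far any policy with this property can go. Over arbitrary rewards and numbers of channels, the worst-case ratio of the optimal throughput to that of the best such policy is $2-3(\delta/2)^{1/3}+O(\delta^{2/3})$ as $\delta\to0$. Two channels with unequal rewards give the lower bound. A randomized policy, computable in time polynomial in the input size and $1/\delta$, matches it and can be learned. If the good-to-bad probabilities instead lie within a factor $\kappa\ge4$ of each other, the worst-case ratio is exactly $2-1/(\kappa+1)$. The same formula holds for every $\kappa\ge1$ when a fixed set of channels is slowed down sufficiently.**

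***Index Terms*—Approximation ratio, lower bounds, opportunistic spectrum access, prophet inequalities, restless bandits.**

## I. Introduction

We study a user with access to $m$ channels, each alternating between a good and a bad state according to its own Markov chain. In each slot the user may play one channel. It sees the state of that channel and earns a channel-dependent reward if the state is good. The objective is the long-run average reward, or throughput.

For bursty channels with known statistics, Guha, Munagala and Shi [2] gave a $(2+\epsilon)$-approximate policy. Tekin and Liu [1] carried this guarantee to unknown statistics with their Adaptive Balance Algorithm (ABA), assuming a known lower bound $\delta$ on the good-to-bad probabilities. The policies in both papers follow the same rule: *after seeing a good state, play the same channel again.* Their tuning concerns only what to do after a bad state. We call any policy that obeys this rule a *staying policy*.

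Staying is optimal for identical bursty channels [4], [5], and it never interrupts a working link. It is therefore natural to ask whether the factor 2 can be reduced by better tuning, and whether the bound $\delta$ helps. We answer both questions.

1. **A barrier.** On an instance with two channels, every staying policy is a factor $2-3(\delta/2)^{1/3}-O(\delta^{2/3})$ below the true optimum. The same holds for learners that break the rule in a vanishing fraction of slots, as ABA is designed to do. A factor $2-\epsilon$ for all $\delta$ requires breaking the rule in a fraction $\Omega(\epsilon^3)$ of slots.
2. **A matching policy.** An explicit staying policy achieves the factor $2-3(\delta/2)^{1/3}+O(\delta^{2/3})$ on every instance, even against Whittle's relaxation. It also has a learning version.
3. **An exact formula.** If the mean lengths of the good periods differ by at most a factor $\kappa\ge4$, the worst-case factor is exactly $2-1/(\kappa+1)$. For sufficiently slow channels this holds for all $\kappa\ge1$, even against a user who sees every current state. The upper bounds here are existence results.

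Section II reviews related work and Section III sets up the model. Section IV gives the example. Section V introduces the policy, and Sections VI and VII prove its guarantees. Sections VIII and IX contain the discussion and conclusion.

## II. Related Work

The problem is a restless bandit in the sense of Whittle [3]. For identical bursty channels, Zhao, Krishnamachari and Liu [4] showed that the myopic policy stays on a good channel, and Ahmad et al. [5] proved it optimal for any number of channels. Liu and Zhao [6] computed the Whittle index for non-identical channels. Li and Neely [7] used randomized round robin policies, which serve a channel until it fails, to obtain inner bounds on a capacity region.

The closest work is [2]. Besides the $(2+\epsilon)$-approximation, it gives an instance on which Whittle's relaxation exceeds the optimum by a factor approaching $e/(e-1)$, and a gap of $1+\Omega(1)$ for index policies. Neither shows that a factor of 2 is lost against the true optimum. The survey [8] records the $(2+\epsilon)$ guarantee, and we know of no better published guarantee with running time polynomial in $m$ and $1/\delta$. Learning against a tractable dynamic policy, as in [1], was recently studied for the myopic policy in [9].

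Several of our ideas come from prophet inequalities. Our example adapts the classical pair of a sure reward and a long shot [10]. Splitting reward into a threshold and a surplus follows Samuel-Cahn [11], and balancing the two parts follows [2]. Giving each channel a fixed fraction of its relaxed share is the viewpoint of online contention resolution [12], [13]. Kessel et al. [14] obtained a tight factor 2 in a stationary model with fully observed arrivals. In our model observations consume slots, which is the source of the cube root.

## III. Problem Formulation and Preliminaries

Channel $k$ pays $r_k>0$ when good and $0$ when bad. It moves from bad to good with probability $\alpha_k>0$ and from good to bad with probability $\beta_k>0$. The channels are independent and *bursty*, meaning $\alpha_k+\beta_k<1$. Put

$$\theta_k=\alpha_k+\beta_k,\qquad \rho_k=1-\theta_k,\qquad \pi_k=\alpha_k/\theta_k .$$

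Equivalently, before each slot channel $k$ is *refreshed* with probability $\theta_k$, and otherwise keeps its state. A refresh draws a new state, which is good with probability $\pi_k$. A channel seen bad $\tau$ slots ago is good with probability $v_{k,\tau}=\pi_k(1-\rho_k^\tau)$. If it was seen good, the probability is $v_{k,\tau}+\rho_k^\tau$.

Policies may be randomized and history dependent, and may idle. The throughput of a policy is the limit superior of its expected average reward. A *departure* is a slot in which the user does not play the channel that it saw good in the preceding slot. The *departure rate* is the limit superior of the expected fraction of such slots. A staying policy has no departures.

Let $V^*$ and $V^\circ$ be the suprema of the throughput over all policies and over staying policies, respectively. We study

$$\Phi(\delta)=\sup_{\min_k\beta_k\ge\delta}\frac{V^*}{V^\circ},\qquad
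\Psi(\kappa)=\sup_{\max_k\beta_k\le\kappa\min_k\beta_k}\frac{V^*}{V^\circ}.$$

The suprema range over all $m$, all rewards and all bursty channels satisfying the stated condition.

The single-channel policy $\mathcal P_k(\tau)$ plays again immediately after a good state, and $\tau$ slots later after a bad state. By [2, Lemma 2.5], the fractions of slots in which it sees good and bad states are

$$x_k(\tau)=\frac{v_{k,\tau}}{v_{k,\tau}+\tau\beta_k},\qquad y_k(\tau)=\frac{\beta_k}{v_{k,\tau}+\tau\beta_k}.$$

A *relaxed allocation* chooses $(x_k^*,y_k^*)$ in the closed convex hull of these points for each $k$, subject to $\sum_k(x_k^*+y_k^*)\le1$. Its value is $W=\sum_kr_kx_k^*$. By [2, Lemmas 2.3–2.6] and Lagrangian duality, the largest value is the optimum $OPT$ of Whittle's relaxation, and $V^*\le OPT$.

If all $\beta_k\ge\delta$, then $r_kx_k(\tau)\le r_k\pi_k/(\tau\delta)\le OPT/(\tau\delta)$. Keeping only the origin and the points with $\tau\le m/(\delta\xi)$ therefore gives a linear program of polynomial size with value at least $(1-\xi)OPT$.

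Given a relaxed allocation, discard the channels with $x_k^*=0$ and define

$$Y=1-\sum_kx_k^*,\qquad u_k^*=\frac{1-\pi_k}{\pi_k}x_k^*,\qquad s_k=1-\rho_ku_k^*,\qquad \zeta_k=\frac{\theta_ku_k^*}{y_k^*}.$$

Note that $\sum_ky_k^*\le Y$. For a slow channel that is rarely good, $s_k$ is approximately the fraction of its good slots that the allocation misses. The following lemma is proved in the Appendix.

*Lemma 1:* For every remaining channel, $0<\zeta_k\le1$ and $u_k^*\le1-\pi_k$. Moreover,

$$s_k\ge x_k^*+(1-x_k^*)\zeta_k/2\ge\max\{x_k^*,\zeta_k/2\},\tag{1}$$

$$\beta_k(1-s_k)\le2s_kY.\tag{2}$$

## IV. A Two-Channel Example

Channel 1 will be almost always good, with long good periods. Channel 2 will be rarely good but valuable. An unrestricted user rests on channel 1 and checks channel 2 periodically, collecting almost all the reward of both. A staying user must essentially choose between them.

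*Lemma 2:* Take two channels and write $\theta=\theta_2$ and $\omega=\beta_1/(\beta_1+\theta)$. Choose the rewards so that $r_1=1$ and $r_2\pi_2=\mu:=1/(1-\omega)$. Then every policy with departure rate at most $\phi$ has throughput at most $\mu+\phi/\theta$. Also, for every integer $\tau\ge1$,

$$\frac{V^*}{\mu}\ge2-\omega-\frac{\theta\tau}2-\frac1\tau-(1-\pi_1)-\pi_2.\tag{3}$$

*Proof:* Write $\rho=\rho_2$ and fix a horizon $N$. Let $G_k$ be the expected number of good observations of channel $k$, and $D$ the expected number of departures.

A play of channel 2 after a gap of $\tau$ slots is good with conditional probability at most $v_{2,\tau}$, plus $\rho$ if its previous observation was good. Hence

$$G_2\le1+E\sum_{\text{gaps }\tau}v_{2,\tau}+\rho G_2 .$$

Let $a_t=\rho^i$ if the latest play of channel 2 up to slot $t$ was in slot $t-i$, and let $a_t=0$ if there was none. Since $v_{2,\tau}=\pi_2\theta(1+\rho+\dots+\rho^{\tau-1})$, we obtain

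$$G_2\le\pi_2E\sum_{t\le N}a_t+1/\theta .$$

A *streak* is a maximal interval in which channel 1 is played and is good. Let $S$ be the expected number of streaks. A streak that ends before $N$ is followed by a departure or by a bad observation of channel 1. Thus $S\le1+D+\beta_1G_1$.

Put $e_t=\rho^i$ in the $i$-th slot of a streak, and $e_t=0$ outside streaks. Then $a_t\le e_t$ within streaks, and

$$Ee_{t+1}\le\rho(1-\beta_1)Ee_t+\rho\,P(\text{a streak starts at }t+1).$$

Summing gives $\sum_{t\le N}Ee_t\le\rho S/(\theta+\rho\beta_1)\le S/(\theta+\beta_1)$. The expected total reward is therefore at most

$$G_1+\mu\Big(N-G_1+\frac{\beta_1G_1+D}{\theta+\beta_1}\Big)+O(1)=\mu N+\frac D\theta+O(1).$$

For (3), run $\mathcal P_2(\tau)$ and play channel 1 in all other slots. We have $x_2(\tau)\le\pi_2$ and $y_2(\tau)\le1/\tau$, and

$$x_2(\tau)=(1-x_2(\tau))\frac{v_{2,\tau}}{\tau\beta_2}\ge\pi_2\frac{1-\rho^\tau}{\theta\tau}\ge\pi_2\Big(1-\frac{\theta\tau}2\Big).$$

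The schedule is independent of channel 1. Its throughput is thus at least $\mu(1-\theta\tau/2)+1-(1-\pi_1)-\pi_2-1/\tau$. Divide by $\mu\ge1$. ∎

To *slow an instance by* $t\in(0,1]$ means to replace each $(\alpha_k,\beta_k)$ by $(t\alpha_k,t\beta_k)$.

*Theorem 1:*

(a) Let $\delta>0$ and $\phi\ge0$, with $\gamma=(\delta/2+\phi)^{1/3}\le1/2$. There is a two-channel instance with $\beta_1,\beta_2\ge\delta$ on which $V^*$ is at least $2-3\gamma-4\gamma^2$ times the throughput of every policy with departure rate at most $\phi$.

(b) For every $\kappa\ge1$ and $\xi>0$, there is a two-channel instance with $\beta_2=\kappa\beta_1$ such that $V^*/V^\circ\ge2-1/(\kappa+1)-\xi$ when it is slowed by any sufficiently small $t$.

*Proof:* (a) In Lemma 2 take

$$\beta_1=\delta,\quad\alpha_1=1-2\delta,\quad\theta=2\gamma^2,\quad\pi_2=\delta,\quad\tau=\lceil1/\gamma\rceil .$$

Since $\delta\le2\gamma^3\le1/4$, both channels are bursty and $\beta_2=\theta(1-\delta)\ge\delta$. For $L\le2$ and $a\ge0$ we have $L/(1+a)\ge L-2a$. The ratio is therefore at least

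$$2-\frac{\delta+2\phi}{\theta}-\frac{\theta\tau}2-\frac1\tau-3\delta\ \ge\ 2-3\gamma-\gamma^2-6\gamma^3\ \ge\ 2-3\gamma-4\gamma^2 .$$

(b) Take $\beta_2=\kappa\beta_1$ and $1-\pi_1=\pi_2\le\min\{\xi/3,1/2\}$, with $\beta_1$ small enough for burstiness. Then $\omega\le1/(\kappa+1)$. Slowing preserves $\omega,\pi_1,\pi_2$ and sends $\theta$ to zero. Apply Lemma 2 with $\phi=0$ and $\tau=\lceil\theta^{-1/2}\rceil$. ∎

A learner that follows the $\epsilon_1$-threshold policy of [1] in all but $o(N)$ of $N$ slots, in expectation, has departure rate zero. Part (a) applies to it for every choice of thresholds, waiting times and priorities.

Letting $\delta\to0$ also shows that a factor $2-\epsilon$ on all instances requires a departure rate of at least $(1-o(1))\epsilon^3/27$, as $\epsilon\to0$.

## V. A Random Sampling Policy

All our upper bounds use the staying policy in Figure 1.

> **Input:** $q_1,\dots,q_m\ge0$ with $\sum_kq_k\le1$.
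>
> 1. If a channel was seen good in the preceding slot, play it. The slot is *forced*.
> 2. Otherwise the slot is *free*. Independently of the past, play channel $k$ with probability $q_k$, and idle with the remaining probability.

Fig. 1. The random sampling policy $RS(q)$.

Channel $k$ is *active* if $q_k>0$. Let $U_k$ indicate, at the start of a slot, that channel $k$ has been refreshed since it was last played.

The channel states, these indicators and the identity of the forced channel form a finite Markov chain. If every channel is refreshed to bad before two consecutive slots, the chain reaches one fixed state. This event has positive probability independent of $q$. The chain therefore has a unique stationary law, converges to it uniformly in $q$, and that law is continuous in $q$ and in the channel parameters.

In stationarity, let $x_k$ be the probability that channel $k$ is played and is good. The throughput is $\sum_kr_kx_k$. Put $X=\sum_kx_k$, so that a slot is free with probability $I=1-X$. For distinct active channels define

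$$w_k=P(U_k=1\mid\text{free}),\qquad F_{jk}=P(U_k=0\mid U_j=1,\ \text{free}),$$

$$u_k=\frac{1-\pi_k}{\pi_k}x_k,\qquad b_{jk}=\frac{\beta_j}{\beta_j+\beta_k},\qquad \omega_{jk}=\frac{\beta_j\rho_k}{\theta_k+\beta_j\rho_k}.$$

Multiplying the numerator and denominator of $\omega_{jk}$ by $1-\pi_k$ gives

$$(1-\pi_k)\rho_k\,b_{jk}\le\omega_{jk}\le b_{jk}.\tag{4}$$

For any relaxed allocation, Lemma 1 then gives $\omega_{jk}\ge(1-s_k)b_{jk}$.

*Lemma 3:* Every active channel satisfies $u_k\le1$ and

$$Iq_kw_k=\theta_ku_k,\tag{5}$$

$$\rho_ku_k=I(1-w_k)+B_k,\qquad B_k:=\sum_{j\ne k\text{ active}}x_j\omega_{jk}F_{jk}.\tag{6}$$

*Proof:* In a free slot, channel $k$ is bad if $U_k=0$. If $U_k=1$, its latest draw has not been observed. It is then good with probability $\pi_k$, independently of the other indicators. Runs of good observations on $k$ start and end at the same rate, so $Iq_kw_k\pi_k=\beta_kx_k$. This is (5).

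Call $k$ *certified* if its last observation was bad and it has not been refreshed since. Each loss of certification corresponds to exactly one play of $k$ in a free slot with $U_k=1$, namely its next play. By (5), $u_k$ is therefore the probability that $k$ is certified at the end of a slot. The probability that it is certified at the start of a slot is $\rho_ku_k$.

Split this last event by the type of slot. Free slots contribute $I(1-w_k)$, and slots forced on $k$ contribute nothing. Runs on $j\ne k$ start with $k$ certified at rate $\beta_jx_jF_{jk}$. The expected number of forced slots of such a run in which $k$ is still certified is

$$\sum_{i\ge1}(1-\beta_j)^{i-1}\rho_k^i=\omega_{jk}/\beta_j .$$

Summing over $j$ proves (6). ∎

The term $B_k$ accounts for opportunities on channel $k$ that arise while the user is held elsewhere. Dropping it already gives a factor 2. The sharp bounds require control of the correlations $F_{jk}$, which the next lemma provides. Its proof is in the Appendix.

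*Lemma 4:* For distinct active $j,k$, we have $F_{jk}\ge1-w_k/w_j$. Moreover, $F_{jk}\ge F$ for any $F\in(0,1)$ such that

$$\frac I{u_j}\Big(1-\frac{w_k}{1-F}-w_k\ln\frac e{w_k}\Big)\ge F.\tag{7}$$

## VI. Performance under the Bound $\delta$

Figure 2 turns a relaxed allocation into sampling probabilities.

> **Input:** a relaxed allocation, and numbers $\eta_k\ge\zeta_kY$ and $\nu_k\in[0,1)$.
>
> 1. Set $d_k=1-s_k+\eta_k+\nu_kx_k^*$ and $a_k(\lambda)=(r_k-\lambda)^+x_k^*/d_k$.
> 2. Solve $\lambda=\sum_k(1-\nu_k)a_k(\lambda)$.
> 3. Set $q_k=\theta_ku_k^*/\eta_k$ if $r_k>\lambda$, and $q_k=0$ otherwise.

Fig. 2. Balanced choice of the sampling probabilities.

The right side in step 2 is continuous, non-increasing and piecewise linear, so the solution is unique and easy to compute. The output is feasible because $q_k\le y_k^*/Y$.

Write $c_k=x_k/x_k^*$. For active channels, (5) and (6) become

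$$Iw_k=\eta_kc_k,\qquad(1-s_k+\eta_k)c_k=I+B_k.\tag{8}$$

*Lemma 5:* Suppose $B_k\ge\nu_k(X-x_k)$ for every active channel. Then the throughput of $RS(q)$ is at least $W/(2-\min_kg_k)$, where

$$g_k=s_k+Y-\eta_k+\nu_k(1-Y-x_k^*).$$

*Proof:* By (8), $d_kc_k\ge I+\nu_kX$. Using step 2, the throughput satisfies

$$\lambda X+\sum_k(r_k-\lambda)^+x_k\ge\lambda X+\sum_ka_k(I+\nu_kX)=\sum_ka_k .$$

On the other hand,

$$W\le\lambda(1-Y)+\sum_ka_kd_k=\sum_ka_k\big[(1-\nu_k)(1-Y)+d_k\big]=\sum_ka_k(2-g_k).\quad∎$$

*Theorem 2:* Suppose all $\beta_k\ge\delta$, and fix a relaxed allocation of value $W$. There are explicit inputs to Figure 2 for which the throughput is at least

(a) $W/(2-\sqrt\delta/2)$, for every $\delta\in(0,1)$;

(b) $W/(2-\Gamma+100\Gamma^2)$, for every $0<\Gamma\le\min\{3(\delta/2)^{1/3},\Gamma_0\}$, where $\Gamma_0>0$ is an absolute constant.

Consequently, as $\delta\to0$,

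$$\Phi(\delta)=2-3(\delta/2)^{1/3}+O(\delta^{2/3}).$$

*Proof:* (a) Take $\eta_k=\zeta_kY$ and $\nu_k=0$. The hypothesis of Lemma 5 holds, and by (1),

$$g_k=s_k+Y(1-\zeta_k)\ge\max\{s_k,\min\{Y,1/2\}\}.\tag{9}$$

If both $s_k$ and $Y$ were below $\sqrt\delta/2$, then (2) would give $\delta/2<2s_kY<\delta/2$. Hence $g_k\ge\sqrt\delta/2$.

(b) If $Y\ge\Gamma$, the choice in (a) suffices by (9). Assume $Y<\Gamma$. Put $z_k=\min\{2\Gamma,\delta/\beta_k\}$ and use the following parameters.

| Type | Condition | $\eta_k$ | $\nu_k$ |
|---|---|---|---|
| 1 | $s_k\ge2\Gamma$ | $s_k-\Gamma$ | $0$ |
| 2 | $s_k<2\Gamma,\ \beta_k\le10\delta$ | $\Gamma$ | $3\Gamma$ |
| 3 | $s_k<2\Gamma,\ \beta_k>10\delta$ | $4\Gamma^2$ | $(1-44\Gamma)z_k$ |

Since $\zeta_k\le\min\{1,2s_k\}$, we have $\eta_k\ge\zeta_kY$. Also, $1-s_k+\eta_k\in[1-2\Gamma,1+\Gamma]$. The estimates below hold once $\Gamma_0$ is small enough.

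*Step 1: Free slots are frequent.* By (4) and $b_{jk}+b_{kj}=1$, we have $\sum_kx_kB_k\le X^2/2$. By Cauchy–Schwarz, $\sum_kx_kc_k=\sum_kx_k^2/x_k^*\ge X^2$. Multiplying the second identity in (8) by $x_k$ and summing gives

$$(1-2\Gamma)X^2\le IX+X^2/2 .$$

Thus $X\le3I$ and $I\ge1/4$. Since $I\le I+B_k\le1$, (8) now gives

$$\eta_k/2\le w_k\le5\eta_k .$$

*Step 2: The hypothesis of Lemma 5.* It suffices to show $\omega_{jk}F_{jk}\ge\nu_k$ for distinct active $j,k$, with $k$ of type 2 or 3. For such $k$ we have $\omega_{jk}\ge(1-2\Gamma)b_{jk}$ and $w_k\le5\Gamma$. Since $I/u_j\ge1/4$, condition (7) gives $F_{jk}\ge1/5$. There are three cases.

- If $k$ has type 2, then $b_{jk}\ge1/11$. Hence $\omega_{jk}F_{jk}\ge(1-2\Gamma)/55\ge3\Gamma$.
- If $k$ has type 3 and $\beta_j>10\delta$, then $b_{jk}\ge10z_k/(1+10z_k)$. Hence $\omega_{jk}F_{jk}\ge z_k$.
- If $k$ has type 3 and $\beta_j\le10\delta$, then $\eta_j\ge\Gamma$. Thus $F_{jk}\ge1-w_k/w_j\ge1-40\Gamma$. Also, $b_{jk}\ge z_k/(1+z_k)\ge(1-2\Gamma)z_k$. Hence $\omega_{jk}F_{jk}\ge(1-44\Gamma)z_k$.

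*Step 3: The gains.* For type 1, $g_k=\Gamma+Y$. For the other types, $1-Y-x_k^*\ge1-3\Gamma$. For type 2 this gives $g_k\ge-\Gamma+3\Gamma(1-3\Gamma)\ge\Gamma$. For type 3 it gives

$$g_k\ge s_k+Y+z_k-98\Gamma^2 .$$

This is enough if $z_k=2\Gamma$. Otherwise $z_k=\delta/\beta_k$, and (2) gives $s_kYz_k\ge(1-2\Gamma)\delta/2$. By the arithmetic–geometric mean inequality,

$$s_k+Y+z_k\ge3\big((1-2\Gamma)\delta/2\big)^{1/3}\ge\Gamma-2\Gamma^2 .$$

Thus every $g_k\ge\Gamma-100\Gamma^2$, and Lemma 5 proves (b).

Taking $W=OPT$ and $\Gamma=3(\delta/2)^{1/3}$ bounds $\Phi(\delta)$ from above. Theorem 1(a) with $\phi=0$ bounds it from below. ∎

For computation, use the linear program of Section III with $\xi=\delta$, and round $\Gamma$ down to a rational within $\delta$. This takes time polynomial in the input size and $1/\delta$, and changes the factor by $O(\delta)$.

*Corollary 1:* Suppose the user knows the rewards and the bound $\delta$, but not the transition probabilities. There is a learner with departure rate zero whose throughput is at least

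$$\frac{OPT}{2-3(\delta/2)^{1/3}+O(\delta^{2/3})}.$$

Its work in slot $t$ is polynomial in the input size, $1/\delta$ and $\log t$. No learner with departure rate zero improves this worst-case factor by more than $O(\delta^{2/3})$, even against $V^*$.

*Proof:* In phase $i$, play each channel for $i$ consecutive slots. Estimate the transition probabilities by their empirical frequencies in all such blocks so far, raising each estimate of $\beta_k$ to $\delta$ if necessary. Compute $q$ for the estimated instance, using $q=0$ if it is not a valid instance. Then run $RS(q)$ for $i^2$ slots.

Exploration and departures occupy a vanishing fraction of slots, and the estimates converge almost surely. By Section V, the throughput of $RS(q)$ is continuous in the channel parameters uniformly in $q$, and each phase has a transient cost of $O(1)$. Also,

$$OPT=\min_{0\le\lambda\le\max_kr_k}\Big\{\lambda+\sum_k\sup_\tau\big[(r_k-\lambda)x_k(\tau)-\lambda y_k(\tau)\big]\Big\}$$

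is continuous in those parameters, because $x_k(\tau)$ and $y_k(\tau)$ are continuous uniformly in $\tau$. Theorem 2 and bounded convergence give the guarantee. The last claim is Theorem 1(a). ∎

## VII. Performance for Comparable Burst Lengths

In this section $\max_k\beta_k\le\kappa\beta_{\min}$, where $\beta_{\min}=\min_k\beta_k$. Put

$$\varepsilon=\frac1{\kappa+1},\qquad c=\frac1{2-\varepsilon}.$$

Then $b_{jk}\ge\varepsilon$ for all $j,k$. We now choose $q$ by a fixed point argument.

*Lemma 6:* Let $x_k^*>0$, and let $\bar q_k>0$ satisfy $\sum_k\bar q_k\le1$. There is $q$ with $0<q_k\le\bar q_k$ such that $x_k\le cx_k^*$ for every $k$, with equality whenever $q_k<\bar q_k$.

*Proof:* Map each $q_k$ to the projection of $q_k+cx_k^*-x_k(q)$ onto $[0,\bar q_k]$. This map is continuous, so Brouwer's theorem gives a fixed point. No coordinate of it is zero, because $q_k=0$ implies $x_k=0$. The remaining claims follow from the fixed point equation. ∎

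For this $q$, put $Z=1-X/c$. Then

$$Z\ge1-\sum_kx_k^*,\qquad I/c=1-\varepsilon+Z.\tag{10}$$

*Theorem 3:* Let $\kappa\ge4$. For every relaxed allocation, some policy $RS(q)$ has $x_k=cx_k^*$ for all $k$. Consequently,

$$\Psi(\kappa)=2-\frac1{\kappa+1}.$$

*Proof:* Apply Lemma 6 with $\bar q_k=y_k^*/Y$. We show that no channel reaches its cap. Write $h_k=\zeta_k/2$ and $\sigma_k=h_k+Z>0$.

*Step 1: Two general estimates.* Since $\rho_ku_k\le c(1-s_k)$, equations (6) and (10) give

$$\varepsilon+(1-\varepsilon+Z)w_k\ge s_k+Z+B_k/c .$$

Suppose $f\in[0,1/3]$ satisfies $b_{jk}F_{jk}\ge f$ for all $j\ne k$. Then

$$B_k/c\ge f(1-s_k)(1-Z-x_k/c)\ge f(1-s_k-Z-x_k^*).$$

By (1), $s_k\ge h_k+x_k^*/2$, so $(1-f)s_k-fx_k^*\ge(1-f)h_k$. Therefore

$$\varepsilon+(1-\varepsilon+Z)w_k\ge f+(1-f)\sigma_k.\tag{11}$$

Next, $u_j\le cu_j^*\le c$ and $\varepsilon\le1/5$, so $I/u_j\ge4/5$. Lemma 4 gives, for all $j\ne k$,

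$$w_k\le\tfrac1{30}\ \Rightarrow\ F_{jk}\ge\tfrac35,\qquad w_k\le\tfrac1{50}\ \Rightarrow\ F_{jk}\ge\tfrac23.\tag{12}$$

Indeed, the left side of (7) exceeds $0.61$ in the first case and $0.67$ in the second.

*Step 2: Every channel with $\beta_j\le2\beta_{\min}$ has $w_j>1/50$.* Otherwise $b_{ij}\ge1/3$ and (12) allow $f=2/9$ in (11) for channel $j$. This gives

$$0.216+Z/50\ge2/9+7Z/9,$$

which is impossible.

*Step 3: A capped channel has small $\sigma_k$.* Suppose $q_k=\bar q_k$, and write $h=h_k$ and $\sigma=\sigma_k$. By (5) and (10),

$$(1-\varepsilon+Z)w_k\le\zeta_kY\le2hZ\le\sigma^2/2.\tag{13}$$

In particular, $w_k\le\frac58\sigma^2$.

Taking $f=0$ in (11) gives $h+Z-2hZ\le1/5$, that is, $(1-2h)(1-2Z)\ge3/5$. Both factors are positive because $h\le1/2$. Their arithmetic mean is $1-\sigma$, so $\sigma\le1-\sqrt{3/5}<0.23$.

Hence $w_k<1/30$, and $F_{jk}\ge3/5$ for all $j\ne k$. We may now take $f=3\varepsilon/5$ in (11), which gives $0.88\sigma-\sigma^2/2\le0.08$. Since $\sigma<0.23$, it follows that

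$$\sigma<0.105.\tag{14}$$

*Step 4: Contradiction.* Let $j\ne k$. If $\beta_j>2\beta_{\min}$, then $\kappa\ge4$ gives

$$b_{jk}F_{jk}\ge\frac2{\kappa+2}\cdot\frac35\ge\varepsilon .$$

If $\beta_j\le2\beta_{\min}$, Step 2 and Lemma 4 give $b_{jk}F_{jk}\ge\varepsilon(1-50w_k)$. So (11) applies with $f=\varepsilon(1-50w_k)$, which is positive by (14). Together with (13), it yields

$$0.8\,\sigma\le\sigma^2/2+10w_k\le6.75\,\sigma^2 .$$

Thus $\sigma>0.118$, contradicting (14).

Therefore $x_k=cx_k^*$ for all $k$. An optimal relaxed allocation gives $V^\circ\ge c\cdot OPT\ge cV^*$, and Theorem 1(b) gives the matching lower bound on $\Psi(\kappa)$. ∎

For slow channels, the restriction $\kappa\ge4$ can be removed. Order the channels so that $r_1\ge\dots\ge r_m$. A user who sees all current states before choosing earns

$$V^{\rm full}=\sum_kr_k\pi_k\prod_{j<k}(1-\pi_j)\ge V^*.$$

Slowing does not change $V^{\rm full}$.

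*Theorem 4:* Let $\kappa\ge1$ and fix an instance with $\max_k\beta_k\le\kappa\beta_{\min}$. For every sufficiently small $t$, depending on the instance, slowing it by $t$ gives

$$V^\circ\ge\frac{\kappa+1}{2\kappa+1}\,V^{\rm full}.$$

The constant is the best possible, even with $V^*$ in place of $V^{\rm full}$.

*Proof:* Apply Lemma 6 with $x_k^*=\pi_k\prod_{j<k}(1-\pi_j)$ and $\bar q_k=1/m$. It suffices to show that no channel is capped for small $t$.

Suppose otherwise. Pass to a sequence $t\to0$ along which one fixed channel is capped and all $x_k,w_k$ converge. Since $I\ge1-c>0$, equation (5) shows that the set $T=\{j:w_j\to0\}$ is nonempty. Let $k=\max T$ and

$$u=\prod_{j\le k}(1-\pi_j)=1-\sum_{j\le k}x_j^*\in(0,1).$$

We have $u_k\le cu$. By Lemma 4, $F_{jk}\to1$ for $j\notin T$. Also, $\sum_{j\notin T}x_j/c\ge u-Z$. Taking limits in (6), and using (4), (10) and $u\le1-\pi_k$, gives

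$$u\ge1-\varepsilon+Z+\varepsilon(1-\pi_k)(u-Z)\ge1-\varepsilon+\varepsilon u^2 .$$

Dividing by $1-u$ gives $\varepsilon(1+u)\ge1$. This is impossible, since $\varepsilon\le1/2$ and $u<1$. Sharpness follows from Theorem 1(b). ∎

## VIII. Discussion

We first comment on the exponent $1/3$. In the example, the unrestricted user loses $1/\tau$ by checking the fast channel, and $\theta\tau/2$ by finding its good periods late. The staying user recovers about $\delta/\theta$, because its run on the slow channel sometimes ends in time. The product of these three terms is $\delta/2$, so their sum is at least $3(\delta/2)^{1/3}$. Step 3 of Theorem 2 finds the same three terms in every instance.

Second, the regimes covered have limits. The constant $\Gamma_0$ is small and has not been optimized. For moderate $\delta$, Theorem 2(a) applies but is not claimed to be sharp. For $1\le\kappa<4$ without slowing, we obtain only

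$$2-\frac1{\kappa+1}\le\Psi(\kappa)\le\frac95 .$$

Whittle's relaxation cannot prove $\Psi(1)=3/2$, since its gap approaches $e/(e-1)>3/2$ on identical slow channels [2].

Third, several questions remain. The examples use very unequal rewards and do not determine the price of staying for equal rewards. We have not matched the dependence on $\phi$ in Theorem 1(a) when $\phi\gg\delta$. Theorems 3 and 4 give no efficient procedure for finding $q$. Corollary 1 concerns long-run throughput and asserts no regret rate.

## IX. Conclusion

The factor 2 in the guarantee of [1] is forced, as $\delta\to0$, by the rule of staying on a good channel. Under that paper's assumptions, the largest possible improvement within this rule is $3(\delta/2)^{1/3}+O(\delta^{2/3})$, and an efficient learner attains it. An improvement that does not vanish with $\delta$ must leave good channels in a positive fraction of slots.

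## Appendix

*Proof of Lemma 1:* Drop the channel index. For a point $(x,y)=(x(\tau),y(\tau))$, put $u=x(1-\pi)/\pi$. Direct substitution gives

$$\theta u=y(1-\rho^\tau),\qquad1-x=\tau y .$$

Since $v_\tau\le\alpha\tau$, we also have $x\le\pi$. The linear inequalities $\theta u\le y$ and $u\le1-\pi$ extend to the closed convex hull. This proves the first two claims.

By convexity of $i\mapsto\rho^i$,

$$\frac{\rho u}{1-x}=\frac1\tau\sum_{i=1}^\tau\rho^i\le\frac{1+\rho^\tau}2=1-\frac{\theta u}{2y}.$$

Equivalently,

$$u\le\Big(\frac\rho{1-x}+\frac\theta{2y}\Big)^{-1}.$$

The right side, extended by zero at $y=0$, is concave and continuous in $(x,y)$. The inequality therefore holds throughout the closed convex hull. At $(x^*,y^*)$ it reads $1-s\le(1-x^*)(1-\zeta/2)$, which gives (1). Finally,

$$\beta(1-s)\le\theta u^*=\zeta y^*\le2sY,$$

which is (2). ∎

*Proof of Lemma 4:* The first claim follows from $P(U_j=U_k=1\mid\text{free})\le w_k$.

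For the second, watch the chain only at free slots, indexed by $n$, in its stationary regime. The choices $A_n$ are i.i.d., and each is independent of everything that precedes it. Let $n^+$ be the first index at least $n$ with $A_{n^+}=j$. Then

$$
\begin{aligned}
P(U_k(n^+)=1)&=\sum_{i\ge0}q_j\,P\big(A_n,\dots,A_{n+i-1}\ne j,\ U_k(n+i)=1\big)\\
&\le\sum_{i\ge0}q_j\min\{(1-q_j)^i,w_k\}\\
&\le\int_0^1\min\{1,w_k/z\}\,dz=w_k\ln\frac e{w_k}.
\end{aligned}
$$

The last inequality compares term $i$ with the integral over $((1-q_j)^{i+1},(1-q_j)^i]$.

Let $\mathcal E_n$ be the event that all of the following hold:

1. Channel $j$ is certified just before the transition into free slot $n$.
2. Channel $j$ is refreshed in that transition.
3. $U_k(n^+)=0$.

Condition 1 fails with probability at most $w_j$. Condition 2 has probability $\theta_j$. It is independent of conditions 1 and 3 jointly, because $j$ is not played between that transition and the start of free slot $n^+$. Hence

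$$P(\mathcal E_n)\ge\theta_j\Big(1-w_j-w_k\ln\frac e{w_k}\Big).$$

On $\mathcal E_n$, free slot $n^+$ has $A_{n^+}=j$, $U_j=1$ and $U_k=0$. Distinct occurrences of $\mathcal E_n$ give distinct slots $n^+$, because $j$ cannot become certified again until it is played. Comparing long-run frequencies gives $q_jw_jF_{jk}\ge P(\mathcal E_n)$. By (5),

$$F_{jk}\ge\frac I{u_j}\Big(1-w_j-w_k\ln\frac e{w_k}\Big).$$

If $w_j\le w_k/(1-F)$, this bound and (7) give $F_{jk}\ge F$. Otherwise the first claim gives it. ∎
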